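# The Price of Confidence in Variable Selection for High-dimensional Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $D$ variables is drawn from a Gaussian process (GP) that depends on only $d$ of them. These must be identified from noisy evaluations with failure probability $\epsilon$. Chen, Castro and Krause achieve a cost polylogarithmic in $1/\epsilon$ when the kernel bandwidth shrinks with $\epsilon$. We prove that no such guarantee is possible at a fixed bandwidth, and we determine the optimal budget up to a constant factor for fixed $d$, all $D$ and all small $\epsilon$. It grows as $\exp((\log 1/\epsilon)^{1/(d+1)+o(1)})$, and diagonal sampling is superpolynomially worse once $d\ge2$. We also give tight bounds for sequential procedures. Finally, we show that the optimal error exponent is the maximum information gain: asymptotically exactly for the squared-exponential kernel, and up to constant factors and logarithmic terms for every continuous permutation-invariant kernel.

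## 1. Introduction

We study how many evaluations it takes to be confident about which inputs of a black box matter. Chen, Castro and Krause (2012), henceforth CCK, model the black box as a GP sample with $d$ active variables among $D$. With $L=\log(1/\epsilon)$, their Hierarchical Diagonal Sampling (HDS) algorithm finds these variables using
$$O\big((L+\log(d\log D))^8\,d\,(\log D+L)\big)$$
evaluations, provided the bandwidth satisfies $b\lesssim (L+\log(d\log D))^{-2}$.

This proviso ties the model to the confidence one asks for. It may look removable, since confidence can usually be bought by repetition. However, the function is drawn only once. If it happens to be nearly flat in an active variable, it is nearly flat in every repetition.

We work out what this costs. Holding $d$ and the noise level fixed, we obtain the following rates, where $M_d=\exp(L^{1/(d+1)+o(1)})$ and $m_d\asymp(L/\log L)^{d/(d+1)}$ are explicit.

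| Setting | Evaluations |
|---|---|
| Fixed $b$, fixed budget | $\Theta\big(M_d(1+\log D/m_d)\big)$ |
| Fixed $b$, fixed budget, diagonal sampling | at least $\exp(c\sqrt{L\log L})$ |
| Fixed $b$, expected cost, $d$ unknown | $\Theta(\log D+M_{d+1})$ |
| Fixed $b$, expected cost, $d$ known | $\Theta(\log D+L)$ |
| $b\le L^{-1/d}$, fixed budget | $O(\log D+L)$ |

The exponent $1/d$ in the last row cannot be lowered.

**Related Work** Guarantees for nonparametric variable selection typically assume that each active variable has a minimum effect (Comminges & Dalalyan, 2012; Jiang & Tokdar, 2021). Noisy group testing likewise assumes tests of fixed quality (Scarlett, 2019). The GP model provides neither. Hellsten et al. (2023) develop group testing for Bayesian optimization and evaluate it empirically. We know of no earlier lower bound on the cost of confidence in CCK's model.

The mechanism behind our bounds resembles outage in slowly fading channels (Zheng & Tse, 2003) and is governed by small-ball probabilities. For the squared-exponential process, their logarithmic order was found by Aurzada et al. (2008) and Kühn (2011); see Karol' & Nazarov (2014) for the $L^2$ norm. Estimates of that precision can only determine the logarithm of the budget. We need much finer ones, for the distance to the functions of fewer variables.

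The information gain was introduced into GP optimization by Srinivas et al. (2010). Its growth has since been sharpened by Iwazaki (2026) and Janz, Akhavan & Tsybakov (2026). Our contribution is its role as an error exponent.

Several algorithmic ingredients are borrowed: stability of least squares on random designs (Cohen et al., 2013), finite differences at varying base points (Morris, 1991), hashing of coordinates (DeVore et al., 2011), and separate decoding of items (Malyutov & Mateev, 1980).

## 2. Model and Problem Statement

Let $\mathcal A\subset[D]$ have size $d$, with $1\le d<D$, and let $f(x)=F(x_{\mathcal A})$ on $[-1,1]^D$. Here $F$ is a centered GP on $[-1,1]^d$ with kernel $K(u,u')=\exp(-|u-u'|^2/b^2)$. This is CCK's model, scaled to unit signal variance.

A procedure chooses points $x_t$, possibly adaptively and at random. It observes $y_t=f(x_t)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, and outputs a set $\hat{\mathcal A}$. The probability $P_{\mathcal A}$ covers $F$, the noise and the procedure.

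Let $\epsilon^*(N)$ be the infimum of $\max_{|\mathcal A|=d}P_{\mathcal A}(\hat{\mathcal A}\neq\mathcal A)$ over procedures making $N$ evaluations. Let $N^*(\epsilon)$ be the least budget with which error $\epsilon$ is attainable. The maximum information gain is
$$\gamma_N=\max_X\tfrac12\log\det(I+\sigma^{-2}K_X),$$
where $K_X$ is the Gram matrix of $N$ points.

Put $\rho=1/(2b^2)$ and $\lambda_\alpha=\rho^{|\alpha|}/\alpha!$ for a multi-index $\alpha$. Define
$$G_d(n)=\frac12\sum_{\alpha\in\mathbb N_0^d:\ \alpha_d\ge1}\log(1+n\lambda_\alpha),\qquad k(n)=\frac{\log n}{\log\log n}.$$
Let $M_d$ solve $G_d(M_d)=L$, and let $m_d=k(M_d)^d$. By Lemma A.1, as $\epsilon\to0$,
$$\log M_d\sim\Big(\frac{2\,(d+1)!}{(d+1)^d}\,L\,(\log L)^d\Big)^{1/(d+1)}.$$
Thus $M_d$ exceeds every power of $L$, while $M_d=\epsilon^{-o(1)}$.

Unless stated otherwise, the positive constants $c,C$ and the phrase "small $\epsilon$" depend on $d,b,\sigma$. They never depend on $D$.

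## 3. Variable Selection

We first quantify how flat $F$ can be in one variable, and then draw the consequences. Full proofs are in the appendix.

### 3.1. Fixed Budget

Let $\mu$ be the arcsine distribution on $[-1,1]$. Let $V$ be the squared $L^2(\mu^d)$ distance from $F$ to the functions of its first $d-1$ arguments. Write $F_0(u)=F(u,0)$, which has the law of the process in $d-1$ variables.

**Proposition 3.1.**

*(i) For all $n>0$, $\mathbb E\,e^{-nV}\le e^{-G_d(cn)}$. This also holds if the last coordinate has bandwidth $b/\sqrt a$ for a fixed $a\ge1$.*

*(ii) There is a constant $C_0$ such that, for small $\epsilon$, with probability at least $0.99$ over $F_0$,*
$$P\big(\|F-F_0\|_\infty^2\le C_0m_d/M_d\ \big|\ F_0\big)\ge\epsilon\,e^{2m_d}.$$

**Theorem 3.1.** *There are $c,C$ depending only on $d$ and $b$ such that, for small $\epsilon$ and every $D>d$,*
$$c\,\sigma^2M_d\Big(1+\frac{\log D}{m_d}\Big)\le N^*(\epsilon)\le C\,\sigma^2M_d\Big(1+\frac{\log D}{m_d}\Big).$$
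*The upper bound is attained by a non-adaptive design.*

The cost of confidence therefore multiplies $\log D$. At $\epsilon=1/D$ the budget is $\exp((\log D)^{1/(d+1)+o(1)})$, which is not polylogarithmic in $D$. Moreover $M_{d+1}=M_d^{o(1)}$, so at high confidence additional active variables make selection easier.

The lower bound conditions on the event in (ii). The upper bound fits low-degree polynomials and averages the error using (i).

**Corollary 3.1.** *For fixed $D$, as $N\to\infty$,*
$$\log\frac1{\epsilon^*(N)}\ \sim\ \gamma_N\ \sim\ \frac{(\log N)^{d+1}}{2\,(d+1)!\,(\log\log N)^d}.$$

### 3.2. Diagonal Sampling

Call a procedure *diagonal* if it picks one background vector and evaluates only at points obtained by setting some coordinates of that vector to a common value. HDS is diagonal, whichever test it uses.

**Theorem 3.2.** *For small $\epsilon$, every diagonal procedure with error at most $\epsilon$ needs a budget of at least $\exp(c\sqrt{L\log L})$.*

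For $d\ge2$ and fixed $D$, this exceeds every power of $N^*(\epsilon)$. A diagonal procedure sees $F$ on finitely many segments, and flatness there is far more likely than flatness on the cube.

**Redrawing the Background:** The following subroutine avoids this restriction. Let $Z$ be a finite list of pairs $(u,u')$ in $[-1,1]^d$ that differ only in coordinate $d$. For $h:[D]\to[d]$, write $u\circ h=(u_{h(1)},\dots,u_{h(D)})$.

> **Algorithm 1** Screening
>
> **Input:** list $Z$, threshold $\eta$, confidence $H\ge1$.
>
> Set $\theta=d^{-d}/4$ and $\omega=\theta/(4d)$. Repeat $\lceil CH\rceil$ times:
> 1. Draw $(u,u')\in Z$ and $h$ uniformly. Put each coordinate in a set $I$ independently with probability $\omega$.
> 2. Let $x=u\circ h$. Let $x'$ equal $u'\circ h$ on $I$ and $x$ elsewhere.
> 3. Evaluate both points $\lceil C\sigma^2/\eta^2\rceil$ times. If the two averages differ by at least $\eta/2$, mark every member of $I$.
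>
> **Output:** the coordinates marked in more than a fraction $3\omega\theta/4$ of the trials.

Here we allow $|\mathcal A|\le d$. For each $i\in\mathcal A$, fix a map $h_i$ that is injective on $\mathcal A$ and has $h_i(i)=d$. Call $i$ *visible* if $|f(u\circ h_i)-f(u'\circ h_i)|\ge\eta$ for at least half of the pairs in $Z$.

**Proposition 3.2.** *Algorithm 1 makes at most $CH(1+\sigma^2/\eta^2)$ evaluations, with $C$ depending only on $d$. Given $f$, with probability at least $1-De^{-H}$ its output lies in $\mathcal A$ and contains every visible variable.*

### 3.3. Sequential Procedures

CCK also propose sequential tests, and HDS is not told $d$. Now let a procedure stop at a random time $\tau$, and define its cost as $\max_{|\mathcal A|=d}\mathbb E_{\mathcal A}\tau$.

**Theorem 3.3.** *Fix $\bar d>d$, on which the constants may also depend. For small $\epsilon$ and every $D>d$:*

*(a) Among procedures with error at most $\epsilon$ on all sets of size $d$, the optimal cost is $\Theta(\log D+L)$.*

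*(b) Among procedures with error at most $\epsilon$ on all sets of size at most $\bar d$, the optimal cost is $\Theta(\log D+M_{d+1})$. One procedure attains this for all $1\le d<\bar d$.*

When $d$ is known, long runs are needed only for rare functions. When it is unknown, they are needed for typical functions, because one further, nearly flat variable must be ruled out.

### 3.4. Other Kernels and Bandwidths

**Theorem 3.4.** *Let $K$ be any continuous kernel on $[-1,1]^d$ with $K(u,u)\le1$ that is invariant under simultaneous permutation of the coordinates of its arguments. For all $N\ge1$ and $D>d$,*
$$\tfrac12e^{-\gamma_N}\le\epsilon^*(N)\le CDN\,e^{-c\gamma_N},$$
*where $c,C$ depend only on $d$ and $\sigma$, and not on $K$.*

This includes the continuous isotropic kernels. For example, the Matérn-$\nu$ kernel has $\gamma_N\asymp N^{d/(2\nu+d)}$ (Janz et al., 2026), so $N^*(\epsilon)\asymp L^{1+2\nu/d}$ for small $\epsilon\le1/D$. A small $\gamma_N$ improves the regret bound of GP-UCB, and it is exactly what makes selection unreliable.

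**Theorem 3.5.** *Take the squared-exponential kernel with $b\le1$, and let $\epsilon\le1/4$. With constants depending only on $d$ and $\sigma$:*

*(a) If $b\le L^{-1/d}$, then $N^*(\epsilon)\le C(\log D+L)$.*

*(b) For every such $b$, $N^*(\epsilon)+2\ge\exp\big(c\,(b^dL)^{1/(d+1)}\big)$.*

Part (a) covers CCK's whole bandwidth range and removes their eighth-power factor when $d$ is fixed. By (b), if $b=L^{-\beta}$ with $\beta<1/d$, the budget is stretched exponential in $L$.

## 4. Optimization

CCK's regret bound takes $\epsilon=1/T$ for horizon $T$ and allots $O((\log T)^9)$ evaluations to selection. At a fixed bandwidth, Theorem 3.1 shows that no procedure succeeds within this allotment. It also supplies one that succeeds within $T^{o(1)}\log D$ evaluations, so the leading $\sqrt T$ term is unaffected.

Optimization itself faces no such barrier.

**Proposition 4.1.** *Fix $\delta>0$. For small $\epsilon$ and every $D$, $O(L^{2+d/2})$ evaluations suffice to find $\hat x$ with $f(\hat x)\ge\max f-\delta$, with probability at least $1-\epsilon$.*

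At high confidence and on a fixed budget, selecting the variables is thus superpolynomially more expensive than optimizing to a fixed accuracy.

## 5. Conclusions

For fixed $d$, we determined the cost of confidence in GP variable selection up to constant factors. CCK's bandwidth condition can be relaxed to $b\le L^{-1/d}$, but it cannot be removed. We have not optimized the dependence of our constants on $d$. The barrier appears only once $L$ is large compared with $b^{-d}$, so it is consistent with CCK's experiments at $b=0.1$.

## Appendix

We write $\preceq$ for the positive semidefinite order. We use the following standard facts about centered Gaussian vectors and continuous processes (see Li & Shao, 2001).

- **Anderson.** If $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $P(\|X\|_\infty\le\eta)\ge P(\|Y\|_\infty\le\eta)$.
- **Šidák.** $P(\max_i|X_i|\le\eta)\ge\prod_iP(|X_i|\le\eta)$.
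- **Cameron–Martin.** If $W=\sum g_\alpha e_\alpha$ with independent standard normal $g_\alpha$, and $v=\sum v_\alpha e_\alpha$ is a finite sum, then $P(\|W-v\|_\infty\le\eta)\ge e^{-\sum v_\alpha^2/2}P(\|W\|_\infty\le\eta)$.

The function $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. By Fischer's inequality it is also subadditive over a partition of the design.

### A. Preliminaries

**Lemma A.1.** *As $n\to\infty$,*
$$nG_d'(n)\sim\frac{k(n)^d}{2\,d!},\qquad G_d(n)\sim\frac{(\log n)^{d+1}}{2(d+1)!(\log\log n)^d}.$$
*The same holds if the restriction $\alpha_d\ge1$ is dropped. For every fixed $Q>0$,*
$$G_d(QM_d)=L+\Big(\frac{\log Q}{2\,d!}+o(1)\Big)m_d,\tag{1}$$
$$\sum_{|\alpha|>3k(n)}\sqrt{Q^{|\alpha|}\lambda_\alpha}\le n^{-3/2+o(1)}.\tag{2}$$

*Proof.* Since $|\alpha|!\,d^{-|\alpha|}\le\alpha!\le|\alpha|!$, we have $\log(1/\lambda_\alpha)=|\alpha|\log|\alpha|+O(|\alpha|)$. Also $k\log k\sim\log n$ for $k=k(n)$. This gives (2).

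It also shows that, for fixed $\delta>0$, $n\lambda_\alpha\to\infty$ uniformly over $|\alpha|\le(1-\delta)k$, while $\sum_{|\alpha|>(1+\delta)k}n\lambda_\alpha\to0$. There are $(1+o(1))r^d/d!$ indices with $|\alpha|\le r$, with or without the restriction. Hence
$$2nG_d'(n)=\sum_{\alpha_d\ge1}\frac{n\lambda_\alpha}{1+n\lambda_\alpha}\sim\frac{k^d}{d!}.$$
Integrating in $\log n$ gives the remaining claims. ∎

Let $\kappa(z,z')=e^{-(z-z')^2/b^2}$ and $w(z)=e^{-2\rho z^2}$. Then $\kappa=\sum_je_j\otimes e_j$, where $e_j(z)=\sqrt{\lambda_j}(2z)^jw(z)$. Define the Chebyshev polynomials $\phi_0=1$ and $\phi_l(\cos t)=2\cos lt$ for $l\ge1$. Put $\bar\phi_l=\phi_l-\phi_l(0)$.

**Lemma A.2.** *With constants depending on $b$,*
$$c\sum_{l\ge0}\lambda_l(w\phi_l)^{\otimes2}\preceq\kappa\preceq C\sum_{l\ge0}\lambda_l(w\phi_l)^{\otimes2},\qquad \kappa-w^{\otimes2}\preceq C\sum_{l\ge1}\lambda_l(w\bar\phi_l)^{\otimes2}.$$
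*The $j$-th largest eigenvalue of $\kappa$ on $L^2(\mu)$, counting from $j=0$, is at least $c\lambda_j$.*

*Proof.* For $j\ge1$ we have the classical identities
$$(2z)^j=\sum_{r\le j/2}\binom jr\phi_{j-2r},\qquad \phi_j=\sum_{r\le j/2}(-1)^r\frac j{j-r}\binom{j-r}r(2z)^{j-2r},$$
and $\frac j{j-r}\binom{j-r}r\le\binom jr$. Define a triangular matrix $U$ by
$$\sum_jg_j\sqrt{\lambda_j}(2z)^j=\sum_l(Ug)_l\sqrt{\lambda_l}\,\phi_l(z).\tag{3}$$
The nonzero entries of $U$ and $U^{-1}$ lie at positions $(l,l+2r)$. In absolute value they are at most
$$\binom{l+2r}r\sqrt{\frac{\lambda_{l+2r}}{\lambda_l}}=\frac{\rho^r}{r!}\Big(\prod_{i=1}^r\frac{l+r+i}{l+i}\Big)^{1/2}\le\frac{\rho^r}{r!}\binom{2r}r^{1/2}\le\frac{(2\rho)^r}{r!}.$$
Summing over diagonals gives $\|U\|,\|U^{-1}\|\le e^{2\rho}$ on $\ell^2$. For standard normal $g$, the covariance of $Ug$ therefore lies between $e^{-4\rho}I$ and $e^{4\rho}I$.

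Multiplying (3) by $w$ gives the first comparison. Subtracting the value at $z=0$ before multiplying gives the second.

Finally, the $\phi_l$ are orthogonal in $L^2(\mu)$ with norm at least one, and $w\ge e^{-2\rho}$. So the $j$-th eigenvalue is at least $c\min_{l\le j}\lambda_l=c\min(1,\lambda_j)\ge ce^{-\rho}\lambda_j$. ∎

**Lemma A.3.** *Consider any procedure with $N$ evaluations.*

*(i) Let $P^f$ be its law given $f$. If $\|f-f'\|_\infty\le\eta$, then $P^f(E)^2\le e^{N\eta^2/\sigma^2}P^{f'}(E)$ for every event $E$.*

*(ii) Suppose $\frac12\log\det(I+\sigma^{-2}K_X)\le\gamma$ for every $\mathcal A$ and every design the procedure can produce. Then its worst-case error is at least $e^{-\gamma}/2$.*

*Proof.* (i) Each evaluation multiplies the second moment of the likelihood ratio by at most $e^{\eta^2/\sigma^2}$. Apply Cauchy–Schwarz.

(ii) Fix the random seed, so that the observation vector $y$ determines the design $X$. Integrate over $F$ with $y$ held fixed. The density of $y$ under $P_{\mathcal A}$ is then the $\mathcal N(0,\sigma^2I+K_X)$ density at $y$, which is at least $e^{-\gamma}$ times the $\mathcal N(0,\sigma^2I)$ density. Thus $P_{\mathcal A}\ge e^{-\gamma}P^0$, where $P^0$ corresponds to $f=0$. Some $\mathcal A$ has $P^0(\hat{\mathcal A}\ne\mathcal A)\ge1/2$. ∎

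### B. Proof of Proposition 3.1

**(i)** Project $F$ orthogonally away from the functions of its first $d-1$ arguments. The resulting covariance operator is the tensor product of $d-1$ copies of $\kappa$ with the compression of $\kappa^a$ to mean-zero functions.

Passing from $\kappa$ to $\kappa^a$ replaces $\rho$ by $a\rho\ge\rho$. By Lemma A.2 and interlacing, the compression has $j$-th eigenvalue at least $c\lambda_{j+1}$. The tensor product therefore has eigenvalues $\nu_\alpha\ge c\lambda_\alpha$, indexed by the $\alpha$ with $\alpha_d\ge1$. Now use $\mathbb Ee^{-nV}=\prod_\alpha(1+2n\nu_\alpha)^{-1/2}$.

**(ii)** Write $F=\sum_\alpha g_\alpha e_\alpha$, with $e_\alpha$ the tensor products of the $e_j$. Then
$$F(u,z)-F_0(u)=W(u,z)-F_0(u)(1-w(z)),$$
where $W=\sum_{\alpha_d\ge1}g_\alpha e_\alpha$ is independent of $F_0$. Fix a large $n$ and put $R=\lceil3k(n)\rceil$.

*Step 1: the centered ball.* We claim that
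$$P\big(\|W\|_\infty\le C\sqrt{R^d/n}\big)\ge e^{-G_d(n)-CR^d}.\tag{4}$$
By Lemma A.2, Anderson's inequality and $w\le1$, it suffices to prove this for
$$\sum_{\alpha_d\ge1}\zeta_\alpha\,\phi_{\alpha_1}\otimes\dots\otimes\phi_{\alpha_{d-1}}\otimes\bar\phi_{\alpha_d},\qquad \zeta_\alpha\sim\mathcal N(0,\lambda_\alpha)\text{ independent}.$$
These basis functions are bounded by $2^{d+1}$. By (2) and Markov's inequality, the terms with $|\alpha|>R$ contribute at most $1/n$ with probability at least $1/2$, independently of the others.

For the other terms, the $\mathcal N(0,\lambda)$ density is everywhere at least $(1+n\lambda)^{-1/2}$ times the $\mathcal N(0,\lambda/(1+n\lambda))$ density. At the price of a factor $e^{-G_d(n)}$, we may therefore take all coefficient variances to be at most $1/n$. The sum then has pointwise variance at most $CR^d/n$.

In the angles $\arccos x_i$, this sum is a trigonometric polynomial of degree at most $R$ in each variable. By Bernstein's inequality, its partial derivatives are at most $R$ times its supremum norm. That norm is thus at most twice the maximum over a grid of mesh $1/(dR)$. The grid has at most $CR^d$ points, so Šidák's inequality gives (4).

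*Step 2: the shift.* Expanding $1/w$ in a power series gives
$$1-w=\sum_{r\ge1}c_re_{2r},\qquad c_r=\frac{\sqrt{(2r)!}}{2^rr!}\le1.$$
Hence $F_0(1-w)=\sum_\beta\sum_{r\ge1}g_{(\beta,0)}c_re_{(\beta,2r)}$. Let $v$ be the part of this sum with $|\beta|+2r\le R$.

The squared coefficients of $v$ have expected sum at most $CR^d$. By (2), the remainder has expected supremum norm $o(1/n)$. So with probability $0.99$ over $F_0$, the first quantity is at most $CR^d$ and the second is at most $1/n$. For such $F_0$, the Cameron–Martin inequality and (4) give
$$P\big(\|F-F_0\|_\infty\le C\sqrt{R^d/n}\ \big|\ F_0\big)\ge e^{-G_d(n)-CR^d}.$$

Take $n=M_d/Q$. Then $R^d\sim3^dm_d$. By (1), a large enough constant $Q$ makes the right side at least $\epsilon e^{2m_d}$. ∎

### C. Proofs for a Fixed Budget

**Proof of Theorem 3.1.** Write $M=M_d$, $m=m_d$ and $H=m+\log D$.

*Lower bound.* Consider the $J=D-d+1\ge2$ sets $\mathcal A_i=\{1,\dots,d-1,i\}$ with $i\ge d$, all using the same $F$. Condition on an $F$ with $\|F-F_0\|_\infty^2\le\eta^2:=C_0m/M$.

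Suppose $N\le c\sigma^2MH/m$. Since $D\le dJ$, a small enough $c$ ensures
$$s:=N\eta^2/\sigma^2\le\tfrac12\max(m,\log J).$$
Let $q_i$ be the probability of outputting $\mathcal A_i$ when the function is $F_0(x_1,\dots,x_{d-1})$. Then $\sum q_i\le1$. We apply Lemma A.3(i) in one of its two directions.

- If $\log J\le m$, the average error is at least $e^{-s}J^{-1}\sum(1-q_i)^2\ge e^{-m}/4$.
- If $\log J>m$, the average success probability is at most $e^{s/2}J^{-1}\sum\sqrt{q_i}\le J^{-1/4}\le1/2$.

By Proposition 3.1(ii), the unconditional average error is at least $0.99\,\epsilon e^m/4>\epsilon$.

*Upper bound.* Draw $N=\lceil Q\sigma^2MH/m\rceil$ independent points from $\mu^D$, where $Q$ is a large constant. Put $R=\lceil3k(M)\rceil$, and let $\mathcal P_S$ be the polynomials of total degree at most $R$ in $x_S$. Output the $d$-set $S$ whose least-squares fit from $\mathcal P_S$ has the smallest residual.

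Write $|\cdot|$ for the Euclidean norm on the sample and $\|\cdot\|$ for the $L^2(\mu^D)$ norm. We first show that two events each fail with probability at most $\epsilon^3$.

*Event $E_1$: the degree-$R$ Taylor polynomial $p$ of $f$ at the origin satisfies $\|f-p\|_\infty\le1/M$.* The function $F$ is almost surely entire. Its Taylor coefficient $a_\alpha$ is Gaussian with variance
$$\prod_i\frac{(4\rho)^{\alpha_i}(2\alpha_i-1)!!}{(\alpha_i!)^2}\le8^{|\alpha|}\lambda_\alpha.$$
By (2), the standard deviations with $|\alpha|>R$ have a sum $\varsigma\le M^{-5/4}$. Jensen's inequality gives $\mathbb E\exp\big((\sum_{|\alpha|>R}|a_\alpha|)^2/(4\varsigma^2)\big)\le\sqrt2$. So $E_1$ fails with probability at most $\sqrt2e^{-\sqrt M/4}\le\epsilon^3$.

*Event $E_2$: $|q|^2\ge N\|q\|^2/2$ for all $q\in\mathcal P_S$ with $|S|\le2d$.* Each such space has an orthonormal Chebyshev basis of at most $(R+1)^{2d}$ functions, each bounded by $2^d$. It suffices that every entry of every empirical Gram matrix be within $(R+1)^{-2d}/2$ of its mean. By Hoeffding's inequality, this fails with probability at most
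$$2D^{2d}(R+1)^{4d}\exp\big(-cN/(R+1)^{4d}\big)\le\epsilon^3,$$
because $N\ge\sqrt M\log D$.

Condition on an $f$ and a design satisfying both events. For $i\in\mathcal A$, let $V_i$ be the squared distance from $f$ to the functions that do not depend on $x_i$. Let $V_*=\min_{i\in\mathcal A}V_i$.

If a set $S\ne\mathcal A$ is output, then some $q\in\mathcal P_S$ has $|y-q|\le|y-p|$. Expanding the squares gives $|q-p|^2\le2\langle q-p,y-p\rangle$. Let $\Pi_S$ be the orthogonal projection of $\mathbb R^N$ onto the sample values of $\mathcal P_S+\mathcal P_{\mathcal A}$. Its rank is at most $Cm$. Since $S$ misses an active variable,
$$\sqrt{N/2}\,\big(\sqrt{V_*}-1/M\big)\le|q-p|\le2\sqrt N/M+2|\Pi_S\xi|.$$
Therefore $NV_*\le16|\Pi_S\xi|^2+32N/M^2$.

We have $N/M^2\le\sigma^2H$ for small $\epsilon$, and $\mathbb Ee^{|\Pi_S\xi|^2/(4\sigma^2)}=2^{\operatorname{rank}(\Pi_S)/2}$. A union bound over $S$ bounds the conditional error by
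$$\min\Big\{1,\ \exp\Big(\frac Hm\Big(C_1m-\frac{QMV_*}{64}\Big)\Big)\Big\}\le\exp\Big(C_1m-\frac{QMV_*}{64}\Big).$$
Here $C_1$ does not depend on $Q$, and the inequality holds because $H\ge m$.

Each $V_i$ has the law of $V$. By Proposition 3.1(i), the total error is at most $2\epsilon^3+d\exp(C_1m-G_d(cQM))$. By (1), this is at most $\epsilon$ when $Q$ is large. ∎

**Proof of Corollary 3.1.** Theorem 3.1 gives $\log N^*(\epsilon)\sim\log M_d$. Inverting with Lemma A.1 gives $\log(1/\epsilon^*(N))\sim G_d(N)$. Lemma A.3(ii) then gives $\gamma_N\ge(1-o(1))G_d(N)$. Conversely, Lemma A.2 and subadditivity give $\gamma_N\le\frac12\sum_\alpha\log(1+CN\lambda_\alpha)\sim G_d(N)$. ∎

**Proof of Theorem 3.2.** The active coordinates of all evaluation points lie on $2^d-1$ segments, one for each nonempty $S\subseteq\mathcal A$. On the segment for $S$, $F$ is a one-dimensional process with bandwidth $b/\sqrt{|S|}$.

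By Fischer's inequality and Corollary 3.1 with $d=1$, Lemma A.3(ii) applies with $\gamma=C(\log N)^2/\log\log N$ for $N\ge3$. Thus $L\le\gamma+\log2$, which gives the claim. ∎

### D. Proofs for Screening and Sequential Procedures

**Proof of Proposition 3.2.** Choose the number of repetitions so that the noise in the difference of averages reaches $\eta/2$ in absolute value with probability at most $\theta/4$.

If $I$ misses $\mathcal A$, then $f(x)=f(x')$. So a given inactive coordinate is marked with probability at most $\omega(d\omega+\theta/4)=\omega\theta/2$.

A visible coordinate $i$ is marked if $i\in I$, the map $h$ agrees with $h_i$ on $\mathcal A$, the pair witnesses visibility, and the noise is small. This has probability at least $\omega\,d^{-d}\cdot\frac12(1-\theta/4)\ge\omega\theta$.

Hoeffding's inequality and a union bound over coordinates finish the proof. ∎

**Proof of Theorem 3.3.**

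*Lower bounds.* Let $N$ be twice the cost, rounded up, and put $E_{\mathcal A}=\{\tau\le N,\ \hat{\mathcal A}=\mathcal A\}$. Then $P_{\mathcal A}(E_{\mathcal A})\ge1/2-\epsilon$. For any set $\mathcal G$ of functions with probability at least $0.99$, Jensen's inequality gives
$$\mathbb E_{\mathcal A}\big[P^f(E_{\mathcal A})^2\,1_{\mathcal G}\big]\ge0.2.\tag{5}$$

First take $\mathcal G=\{\|F\|_\infty\le C\}$ and fix a $d$-set $\mathcal A'$. Using the same $F$ for both sets, Lemma A.3(i) gives $P_{\mathcal A'}(E_{\mathcal A})\ge0.2e^{-CN}$. Summing over $\mathcal A\ne\mathcal A'$ yields $\epsilon\ge0.2(D-1)e^{-CN}$. Hence $N\ge c(\log D+L)$ in both (a) and (b).

For (b), let $\mathcal A'$ be $\mathcal A$ with one variable added. Apply Proposition 3.1(ii) in dimension $d+1$, where $F_0$ has exactly the law of the function under $P_{\mathcal A}$. If $N\le\sigma^2M_{d+1}/C_0$, then Lemma A.3(i) and (5) give
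$$\epsilon\ge P_{\mathcal A'}(E_{\mathcal A})\ge\epsilon e^{2m_{d+1}}\cdot e^{-m_{d+1}}\cdot0.2.$$
This is false for small $\epsilon$.

*A test for completeness.* Given $S$ with $|S|<\bar d$, put $j=|S|+1$, $M=M_j$, $m=m_j$ and $R=\lceil3k(M)\rceil$. Let $g(x_S,z)$ be $f$ with every coordinate outside $S$ set to $z$. Evaluate $g$ at $N=\lceil Q\sigma^2M\rceil$ independent points from $\mu^j$.

Let $\Pi$ and $\Pi_0$ project onto the sample values of the polynomials of degree at most $R$ in $(x_S,z)$ and in $x_S$, respectively. *Accept* $S$ if $|(\Pi-\Pi_0)y|^2\le C_2\sigma^2m$.

Define $E_1,E_2$ for $g$ as in Appendix C. For $S\subseteq\mathcal A$ the same bounds hold, with $8\bar d$ in place of $8$ in the Taylor variances.

Suppose $S=\mathcal A$. On $E_1$ we have $|(\Pi-\Pi_0)y|\le\sqrt N/M+|\Pi\xi|\le\sigma+|\Pi\xi|$. By Markov's inequality, a constant $C_2$ independent of $Q$ makes the conditional probability of rejection at most $1/32$.

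Suppose $S\subsetneq\mathcal A$. Then $g$ is a process as in Proposition 3.1(i), with $a=|\mathcal A\setminus S|$. On $E_1\cap E_2$, its Taylor polynomial satisfies $|(\Pi-\Pi_0)p|\ge\sqrt{N/2}(\sqrt V-1/M)$. Acceptance then implies $NV\le C(\sigma^2m+|\Pi\xi|^2)$. For large $Q$, by (1), acceptance has probability at most
$$2\epsilon^3+\mathbb E\,e^{Cm-cQMV}\le2\epsilon^3+\epsilon e^{-m}=o(\epsilon/L).\tag{6}$$

*The procedure.* In case (a), set $\bar d=d$. We use Algorithm 1 in dimension $\bar d$. Let $Z$ consist of the ten pairs formed by the origin and $(0,\dots,0,i/10)$, for $i=1,\dots,10$. The ten differences have a nondegenerate Gaussian law. Hence some active variable is invisible at threshold $\eta$ with probability at most $C\eta^5$.

In rounds $r=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, do the following.

1. Run Algorithm 1 with $\eta=2^{-r}$ and $H=\log D+3L$, obtaining $S$.
2. If $|S|\ge\bar d$, or if this is the last round, output $S$.
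3. In case (b) only, if $4^rH\ge M_{|S|+1}$, test $S$ and output it if it is accepted.

*Error.* Imagine the test being run with fresh randomness for every subset of $\mathcal A$ in every round. An error requires a screening failure, acceptance of a proper subset, or an invisible variable in the last round. By Proposition 3.2 and (6), these have total probability $O(L\epsilon^3)+o(\epsilon)+O(\epsilon^5)\le\epsilon$.

*Cost.* Round $r$ costs at most $C4^rH$. Let $r_0=1$ in case (a). In case (b), let $r_0$ be the first $r\ge1$ with $4^rH\ge M_{d+1}$. The run continues beyond round $r_0+2t$ only if one of the following occurs:

- an active variable is invisible at threshold $2^{-r_0-t}$;
- a screening step fails, or $E_1$ fails for $S=\mathcal A$;
- $E_1$ holds and $t$ conditionally independent tests of $\mathcal A$ all reject.

This has probability at most $C\,32^{-t}+CL\epsilon^3$. Only values of $t$ with $16^t\le4\epsilon^{-2}$ occur. The expected cost is therefore at most
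$$C4^{r_0}H\sum_t16^t\big(32^{-t}+L\epsilon^3\big)\le C4^{r_0}H.$$
This is $O(\log D+L)$ in case (a) and $O(\log D+M_{d+1})$ in case (b). ∎

### E. Remaining Proofs

**Proof of Theorem 3.4.** The lower bound is Lemma A.3(ii), whose proof applies to any kernel.

For the upper bound, put $n=N/\sigma^2$. Let $\Delta(u,u')=F(u)-F(u')$, defined on pairs that differ only in the last coordinate. Let $\Gamma$ be the maximum information gain of $\Delta$ from $N$ observations.

Changing one coordinate at a time writes $F(u)$ as $F(0)$ plus $d$ differences. By permutation invariance, each of these is distributed as $\Delta$ at suitable pairs. The covariance of a sum of $d+1$ vectors is at most $d+1$ times the sum of their covariances. Hence
$$\gamma_N\le(d+1)\big(\tfrac12\log(1+n)+d\,\Gamma\big),$$
and it suffices to prove $\epsilon^*(N)\le CDe^{-c\Gamma}$.

*Greedy pairs.* Choose $z_1,z_2,\dots$ so that $z_j$ maximizes the conditional variance of $\Delta$ given $\Delta(z_1),\dots,\Delta(z_{j-1})$. Call this variance $s_j^2$. The $s_j$ are nonincreasing and at most $2$. Put $t_l=s_{2^l}$.

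We bound $\Gamma$ by these residuals, in the spirit of Janz et al. (2026). Revealing the $\Delta(z_j)$ with $2^l\le j<2^{l+1}$ changes the conditional mean by a process of rank at most $2^l$ and variance at most $t_l^2$. After the blocks $l<\ell$, the residual has variance at most $t_\ell^2$. These components are independent, so for every $\ell\ge0$,
$$2\Gamma\le\sum_{l<\ell}2^l\log(1+nt_l^2/2^l)+nt_\ell^2.\tag{7}$$

For a constant $C_3$ fixed below, put
$$H=2^\ell,\qquad\eta_l^2=\frac{C_3H2^{\ell-l}}n,\qquad\Sigma=\sum_{l\le\ell}2^l\log_+\frac{t_l^2}{16\eta_l^2}.$$
Suppose $\Sigma\le H$. Then $nt_\ell^2\le16eC_3H$. Also
$$\log(1+nt_l^2/2^l)\le\log_+\frac{t_l^2}{16\eta_l^2}+\log(1+16C_34^{\ell-l}).$$
Substituting in (7) gives $\Gamma\le C_4H$, with $C_4$ depending only on $C_3$.

Now choose $H$ to be the largest power of two with $C_4H<\Gamma$. If none exists, the claim is trivial. Otherwise $\Sigma>H\ge\Gamma/(2C_4)$.

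*The procedure.* For every $l\le\ell$ with $\eta_l<t_l/4$, run Algorithm 1 on $Z_l=\{z_j:2^{l-1}<j\le2^l\}$ with parameters $\eta_l$ and $H$. Output the union of the results. Since these $\eta_l$ are below $1$, the cost is at most
$$CH(1+\sigma^2)\sum_{l\le\ell}\eta_l^{-2}\le2C(1+\sigma^2)n/C_3.$$
This is at most $N$ for $C_3=2C(1+\sigma^{-2})$.

Given its predecessors, each difference in $Z_l$ is smaller than $\eta_l$ in absolute value with probability at most $\eta_l/t_l$. Given the earlier blocks, an active variable is therefore invisible on $Z_l$ with probability at most
$$2^{|Z_l|}(\eta_l/t_l)^{|Z_l|/2}=(4\eta_l/t_l)^{|Z_l|/2}.\tag{8}$$
As $|Z_l|\ge2^{l-1}$, it is invisible on all the lists with probability at most $e^{-\Sigma/8}$. The total error is at most $de^{-H/8}+(\ell+1)De^{-H}\le CDe^{-c\Gamma}$. ∎

**Proof of Theorem 3.5.** (a) On a grid of spacing $b$, the Gram matrix is a tensor power of $(e^{-(i-j)^2})_{i,j}$. Since $2\sum_{j\ge1}e^{-j^2}<4/5$, it is at least $5^{-d}I$.

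The grid contains a list $Z$ of at least $b^{-d}/2\ge L/2$ disjoint pairs adjacent in the last coordinate. Each of their differences has conditional variance at least $5^{-d}$ given the others. As in (8), a small constant $\eta$ makes each active variable invisible with probability at most $\epsilon/(2d)$. Apply Proposition 3.2 with $H=\log(2D/\epsilon)$.

(b) Split the cube into $\lceil1/b\rceil^d$ cubes of side at most $2b$. After rescaling, each carries a restriction of the unit-bandwidth process on $[-1,1]^d$. Corollary 3.1 and Fischer's inequality give $\gamma_N\le Cb^{-d}\log^{d+1}(N+2)$. Apply Lemma A.3(ii). ∎

**Proof of Proposition 4.1.** By Gaussian concentration for the supremum of the gradient, $F$ is $C\sqrt L$-Lipschitz with probability at least $1-\epsilon/3$. A uniform point of $[-1,1]^D$ is then $\delta/2$-optimal with probability at least $cL^{-d/2}$.

So $CL^{1+d/2}$ uniform points include such a point with probability at least $1-\epsilon/3$. Evaluating each $CL$ times estimates all their values to within $\delta/4$, with probability at least $1-\epsilon/3$. Output the point with the largest average. ∎
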